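\documentclass[journal,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\lR}{l_{\mathrm{R}}}
\newcommand{\lM}{l_{\mathrm{M}}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\oM}{\overline{\mathcal{M}}}

\begin{document}

\title{\LARGE \bf Exact Trade-off between Random and Malicious Packet Losses
in Finite-Time Stabilization of Generic Linear Plants}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how much jamming a networked control loop can withstand when
its channel also drops packets at random. The plant is linear and noise-free,
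has $n$ states and $m<n$ inputs, transmits at every step, and receives zero
input when a packet is lost. Random losses have conditional probability at
most $p$. The attacker may observe the state, the input, and the present and
past random losses. We identify a critical attack rate $\rho^*(n,m,p)$, which
is the value of a linear program with $n+1$ variables. It equals
$p(1-p)^n/(1-(1-p)^n)$ when $m=1$ and $p>0$. Below this rate, a finite-state
linear controller brings a generic plant to the origin in finite time almost
surely. Above it, for a generic plant with Bernoulli losses, one memoryless
attack enforces an exponential lower bound on the state against every causal
controller. For an explicit open set of plants with large and well-separated
unstable eigenvalues, almost sure asymptotic stabilization is possible if and
only if the attack rate is less than $\rho^*$.
\end{abstract}

\section{Introduction}

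A control loop that is closed over a wireless or multihop network loses
packets for two different reasons. Some losses come from noise and
congestion, and are well described by probabilistic models. Others are caused
by an attacker, who chooses them to do as much harm as its resources allow. A
designer needs to know which combinations of the two can be tolerated.

Each kind of loss has been studied extensively. For random losses, critical
probabilities for mean-square stabilization were obtained in
\cite{elia,schenato}. For denial-of-service attacks, \cite{depersis} gives
stability conditions in terms of attack frequency and duration, and
\cite{feng} relaxes them with a predictor located at the actuator. A survey
can be found in \cite{overview}.

Cetinkaya, Ishii, and Hayakawa \cite{cih} introduced a model that contains
both kinds of losses and allows the attacks to depend on the random losses
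and on the packet contents. They bound the long-run ratio of all failures,
and derive Lyapunov-type conditions for almost sure stability and
instability. These conditions match for scalar plants when the failure ratio
converges to a known constant, but they leave a gap in higher dimensions. The
lifting method of \cite{cih2} reduces the conservatism for a given gain. It
also works with long-run ratios, and so it treats a random loss as if the
attacker had placed it.

Several other works are close to our problem. In \cite{hu}, the best decay
rate against an adversary who sees the input is bounded by means of
seminorms. The adversary there has no budget, and there are no random losses.
Controllability under losses generated by an automaton is decided in
\cite{jungers}, where the input may depend on the whole loss sequence. Saddle
points of controller--jammer games over packet-dropping links are studied in
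\cite{ugrinovskii}. Recently, \cite{haroon} used a Lyapunov certificate to
bound from below the number of jammed steps needed to leave a safe set. To
our knowledge, no exact boundary for the combination of random and malicious
losses has been available for plants with fewer inputs than states.

In this paper, we obtain such a boundary for noise-free plants that transmit
at every step and receive zero input after a loss. Let the plant have $n$
states and $m<n$ inputs, let $p$ bound the conditional probability of a
random loss, and let $\rho$ bound the long-run rate of attacks. The attacker
may know everything except the future random losses. We define a number
$\rho^*=\rho^*(n,m,p)$ and prove three results.
\begin{enumerate}
\item If $\rho<\rho^*$, then a generic plant can be brought to the origin in
finite time almost surely (Theorem~\ref{thm:direct}).
\item If $\rho>\rho^*$ and the random losses are Bernoulli with parameter
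$p$, then for a generic plant one attack enforces
$\|x(t)\|\ge\eta^t\|x_0\|$ with $\eta>0$. This holds against all causal
controllers, including nonlinear and randomized ones
(Theorem~\ref{thm:converse}).
\item For an explicit open set of plants with $n$ large and well-separated
unstable eigenvalues, almost sure asymptotic stabilization is possible if and
only if $\rho<\rho^*$ (Theorem~\ref{thm:iff}).
\end{enumerate}
Here ``generic'' means outside a proper algebraic set, which may depend on
$p$ and $\rho$. Examples show that this restriction cannot be removed. We do
not determine the threshold for asymptotic stabilization of mildly unstable
plants, which may exceed $\rho^*$.

The two kinds of losses turn out not to be additive. If $|\det A|\ge1$, the
conditions of \cite{cih} for dependent attacks can hold only when
$p+\rho<m/n$, whereas $\rho^*$ is positive for every $p<1$. Moreover, with
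several inputs it can be optimal to use part of the control authority to
prepare for the next random loss.

Our approach reduces the game between the controller and the attacker to a
decision problem for a counter with $n$ values. When the eigenvalues are well
separated, the counter is the number of fastest modes that are nearly absent
from the state. A single inequality for this number yields both the
controller and the converse. We then pass to generic plants by an algebraic
argument. The tools are classical: subspace recursions from geometric control
\cite{wonham}, cone estimates of the kind used for dominated splittings,
average-reward dynamic programming \cite{puterman}, and quantifier
elimination \cite{marker}.

Section~\ref{sec:problem} describes the model and the critical rate. We
design the controller in Section~\ref{sec:design} and prove the converse
results in Section~\ref{sec:attack}. Section~\ref{sec:examples} contains
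examples, and Section~\ref{sec:conclusion} concludes the paper.

Throughout, $\mathbb{N}=\{1,2,\ldots\}$ and
$\mathbb{N}_0=\mathbb{N}\cup\{0\}$. The symbol $\|\cdot\|$ stands for the
\emph{maximum} norm and the matrix norm that it induces, and $\im B$ is the
range of $B$. A statement holds for \emph{generic} $(A,B)$ if it holds for
all real pairs outside the zero set of a nonzero polynomial in their entries.

\section{Networked Control Problem and Characterization of the Critical
Attack Rate}\label{sec:problem}

In this section we specify the plant and the network, and we introduce the
number $\rho^*$.

\subsection{Networked Control System}

For $t\in\mathbb{N}_0$, consider
\begin{align}
x(t+1)=Ax(t)+(1-l(t))Bu(t),\quad x(0)=x_0,\label{eq:plant}
\end{align}
where $A\in\mathbb{R}^{n\times n}$, $B\in\mathbb{R}^{n\times m}$, and
$1\le m<n$. The packet exchange at time $t$ fails when
\begin{align*}
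l(t)\triangleq\max\{\lR(t),\lM(t)\}
\end{align*}
equals $1$. The binary processes $\lR$ and $\lM$ indicate random and
malicious losses, respectively. This is the setting of \cite[Sec.~IV]{cih},
except that the input need not be a static feedback.

By a \emph{controller} we mean any measurable rule that computes $u(t)$ from
$x_0$, the values of $\lR$ and $\lM$ before time $t$, and a random seed that
is independent of $\lR$. In particular, it may use all past and present
states. The controllers that we construct need much less.

\subsection{Network Characterization}

Let $\{\mathcal{F}_t\}_{t\in\mathbb{N}_0}$ be a filtration such that $x(t)$
and $u(t)$ are $\mathcal{F}_t$-measurable, and $\lR(t)$ and $\lM(t)$ are
$\mathcal{F}_{t+1}$-measurable. We fix $p\in[0,1)$ and write
$q\triangleq1-p$.

\begin{assumption}\label{as:random}
$\mathbb{P}[\lR(t)=1\mid\mathcal{F}_t]\le p$ for $t\in\mathbb{N}$.
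\end{assumption}

\begin{assumption}\label{as:attack}
$\limsup_{k\to\infty}\frac1k\sum_{t=0}^{k-1}\lM(t)\le\rho$ almost surely.
\end{assumption}

The attack at time $t$ may thus depend on $x(t)$, $u(t)$, and $\lR(t)$.
Assumption~\ref{as:random} covers the time-inhomogeneous Markov chains of
\cite{cih} whose failure probabilities are bounded by $p$, provided that the
attacker does not foresee them. We call the random losses \emph{Bernoulli} if
they are independent and $\mathbb{P}[\lR(t)=1]=p$. By the Borel--Cantelli
lemma, Assumption~\ref{as:attack} follows from the tail condition used in
\cite{cih},
\begin{align}
\sum_{k=1}^{\infty}\mathbb{P}\Big[\sum_{t=0}^{k-1}\lM(t)>\rho k\Big]<\infty.
\label{eq:tail}
\end{align}

\begin{definition}
The plant is \emph{almost surely stabilizable at rate $\rho$} if some
controller achieves $x(t)\to0$ almost surely, for every $x_0$ and all losses
satisfying Assumptions~\ref{as:random} and~\ref{as:attack}. It is so
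\emph{in finite time} if, almost surely, $x(t)=0$ for all large $t$.
\end{definition}

Our controllers are linear. They give $x(t)=\Phi(t)x_0$, where $\Phi(t)$
depends only on the losses and tends to zero almost surely. Hence
$\sup_t\|\Phi(t)\|$ is almost surely finite, and for each given loss process
the origin is also almost surely asymptotically stable in the sense of
\cite{cih}.

\subsection{Critical Attack Rate}

Consider a counter with values in $\cC\triangleq\{0,\ldots,n-1\}$. One may
think of its value $c$ as the number of linear conditions that the controller
has imposed on the state. A \emph{move} is a pair of integers $(s,f)$, which
gives the next value after a success and after a failure, respectively. The
moves available at $c$ are
\begin{align*}
\cM(c)\triangleq\{(s,f): 0\le f\le c<s\le n,\ s+f=c+m\}.
\end{align*}
Every such move has $f<m\le s$. The \emph{bold move}
$s=\min\{c+m,n\}$ is always available.

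If $s=n$, a success would bring the state to the origin. The attacker must
then act unless a random loss occurs, and the counter goes to $f$ in either
case. Accordingly, for $W:\cC\to\mathbb{R}$ we define
\begin{align*}
Q_W(s,f)&\triangleq
\begin{cases}qW(s)+pW(f),&s<n,\\ q+W(f),&s=n,\end{cases}\\
(TW)(c)&\triangleq\max_{(s,f)\in\cM(c)}Q_W(s,f).
\end{align*}
Let $W_0\triangleq0$ and $W_{k+1}\triangleq TW_k$. We will also need the
larger set $\oM(c)$ of integer pairs with $0\le f\le c$ and $0\le s\le n$
such that
\begin{align*}
s\le c\quad\text{or}\quad s+f\le c+m.
\end{align*}

\begin{lemma}\label{lem:value}
Each $W_k$ is nondecreasing and satisfies $W_k(n-1)\le W_k(0)+1$ and
\begin{align}
W_{k+1}(c)=\max_{(s,f)\in\oM(c)}Q_{W_k}(s,f).\label{eq:enlarged}
\end{align}
The limit $\rho^*=\rho^*(n,m,p)\triangleq\lim_{k\to\infty}W_k(0)/k$ exists,
and
\begin{align}
k\rho^*-1\le W_k(c)\le k\rho^*+1,\quad c\in\cC.\label{eq:sandwich}
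\end{align}
Furthermore, $\rho^*$ is the minimum of $g$ over all
$(g,H)\in\mathbb{R}\times\mathbb{R}^{\cC}$ subject to
\begin{align}
H(c)+g\ge Q_H(s,f),\quad c\in\cC,\ (s,f)\in\cM(c).\label{eq:lp}
\end{align}
Finally, if $TH\ge H+g$ for some $H$, then $\rho^*\ge g$.
\end{lemma}

\begin{IEEEproof}
The map $T$ is monotone and convex, and it commutes with the addition of
constants. Since $W_1\ge0$, we have $W_{k+1}\ge W_k$ for all $k$.

Suppose that $W=W_k$ is nondecreasing and $W(n-1)\le W(0)+1$, as is the case
for $k=0$. Then $Q_W$ is nondecreasing in both arguments. Let
$(s,f)\in\oM(c)$. If $s\le c$, then $Q_W(s,f)\le W_k(c)\le W_{k+1}(c)$.
Otherwise, $(s,f)$ is bounded entrywise by the move
\begin{align*}
(\min\{n,c+m-f\},\,\max\{f,c+m-n\})\in\cM(c).
\end{align*}
This proves (\ref{eq:enlarged}). The sets $\oM(c)$ increase with $c$, so
$W_{k+1}$ is nondecreasing. Since $\cM(n-1)=\{(n,m-1)\}$ and
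$\cM(0)=\{(m,0)\}$,
\begin{align*}
&W_{k+1}(n-1)-W_{k+1}(0)\\
&\quad=q+W(m-1)-qW(m)-pW(0)\\
&\quad\le q+p(W(m)-W(0))\le1,
\end{align*}
which completes the induction.

From $W_{k+j}=T^kW_j$ we get
$W_k+W_j(0)\le W_{k+j}\le W_k+W_j(n-1)$. Thus $W_k(0)$ is superadditive and
$W_k(n-1)$ is subadditive in $k$, and they differ by at most $1$. By Fekete's
lemma, the limit exists and $W_k(0)\le k\rho^*\le W_k(n-1)$. This gives
(\ref{eq:sandwich}).

For any $H$, the difference $T^kH-W_k$ is bounded in $k$. Hence $TH\le H+g$
implies $\rho^*\le g$, and $TH\ge H+g$ implies $\rho^*\ge g$. For
$H=\frac1k\sum_{j=0}^{k-1}W_j$, convexity gives
$TH\le H+W_k/k\le H+\rho^*+1/k$. The linear program (\ref{eq:lp}) therefore
has value $\rho^*$.
\end{IEEEproof}

In many cases the bold move is optimal and $\rho^*$ has a closed form. The
following result is proved in the Appendix.

\begin{proposition}\label{prop:formula}
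If $p=0$, then $\rho^*=m/n$. If $p>0$, then
\begin{align}
\rho^*\ge\frac{pq\Theta}{1+p\Theta}>0,\qquad
\Theta\triangleq\sum_{k=1}^{\infty}q^{\lceil k(n-m)/m\rceil}.\label{eq:bold}
\end{align}
The first inequality is an equality if $m$ divides $n$, and also if
$p\le q^{d'-1}$, where $d'\triangleq(n-m)/\gcd(n,m)$. In particular,
\begin{align}
\rho^*=\frac{p\,q^{n/m}}{1-q^{n/m}}\quad\text{if $m$ divides $n$.}
\label{eq:divides}
\end{align}
\end{proposition}

\section{Finite-Time Control Design}\label{sec:design}

In this section we show that the counter can be realized on a generic plant.
We begin with a class of plants for which it can be read off from the state.

\subsection{Plants with Separated Eigenvalues}

We allow complex matrices in this subsection. For a set $Z$ of $m$ row
indices, $B_Z$ denotes the corresponding square submatrix of $B$.

\begin{definition}\label{def:separated}
The pair $(A,B)$ is \emph{separated} if, in suitable coordinates,
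$A=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$, every $B_Z$ is
invertible, and
\begin{align}
|\lambda_i|>25\mu^2|\lambda_{i+1}|>0,\quad 1\le i<n,\label{eq:gap}
\end{align}
where $\mu\triangleq\max_Z\|BB_Z^{-1}\|\ge1$.
\end{definition}

For $m=1$, the coordinates can be scaled so that
$B=[1,\ldots,1]^{\mathrm T}$ and $\mu=1$. Simple eigenvalues and their
eigenvectors can be chosen to vary continuously with $A$. Hence the separated
pairs form a nonempty open set among the complex pairs.

For a separated pair we always use the coordinates of
Definition~\ref{def:separated}, and we set $\delta\triangleq1/(5\mu)$. The
\emph{level} of a vector $x\ne0$ is
\begin{align*}
\nu(x)\triangleq\min\{i:|x_i|\ge\delta\|x\|\}-1\in\cC,
\end{align*}
and $\nu(0)\triangleq n$. The level is unchanged by nonzero scaling. The next
lemma is the key step of the paper. It says that no input can do more for the
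level than a move can do for the counter.

\begin{lemma}\label{lem:key}
Let $(A,B)$ be separated.
\begin{enumerate}
\item Every nonzero $v\in\im B$ has $\nu(v)<m$.
\item Let $x\ne0$, $y=Ax$, and $z\in y+\im B$. Suppose that
$s\in\{0,\ldots,n\}$ satisfies
\begin{align}
|z_i|<\delta\max\{\|y\|,\|z\|\},\quad 1\le i\le s.\label{eq:small}
\end{align}
Then $(s,\nu(y))\in\oM(\nu(x))$.
\end{enumerate}
Part 2) applies in particular to $s=\nu(z)$, and to $s=n$ when
$\|z\|<\delta\|y\|$.
\end{lemma}

\begin{IEEEproof}
By the definition of $\mu$, for every set $Z$ of at least $m$ indices,
\begin{align}
\|v\|\le\mu\max_{i\in Z}|v_i|,\quad v\in\im B.\label{eq:mu}
\end{align}
Part 1) follows because $\mu\delta<1$.

For part 2), write $c=\nu(x)$ and $f=\nu(y)$, and scale all vectors so that
$\|y\|=1$. By (\ref{eq:gap}), for $i\ge c+2$,
\begin{align*}
|y_i|<\delta^2|\lambda_{c+1}|\,\|x\|\le\delta|y_{c+1}|\le\delta.
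\end{align*}
Therefore $|y_j|=1$ for some $j\le c+1$, and so $f\le c$.

Assume, for a contradiction, that $s>c$ and $s+f>c+m$. The set
\begin{align*}
Z\triangleq\{1,\ldots,f\}\cup\{c+2,\ldots,s\}
\end{align*}
is contained in $\{1,\ldots,s\}$ and has $f+s-c-1\ge m$ elements. Let
$v\triangleq z-y$ and $\Lambda\triangleq\max\{1,\|z\|\}$. For $i\in Z$ we
have $|y_i|<\delta$ and $|z_i|<\delta\Lambda$, so (\ref{eq:mu}) gives
$\|v\|\le(1+\Lambda)/5$. Together with $\Lambda\le1+\|v\|$, this yields
$\Lambda\le3/2$ and $\|v\|\le1/2$. Since $j\le s$, we obtain from
(\ref{eq:small}) that
\begin{align*}
1=|y_j|\le|v_j|+|z_j|\le\tfrac12+\tfrac3{10},
\end{align*}
which is a contradiction.
\end{IEEEproof}

Other plants have no such level function. We reach them through the following
standard principle. A property of complex pairs is called \emph{first-order}
if it can be written with finitely many polynomial equations, Boolean
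connectives, and quantifiers over $\mathbb{C}$.

\begin{lemma}\label{lem:transfer}
A first-order property that holds for all separated complex pairs holds for
generic $(A,B)$.
\end{lemma}

\begin{IEEEproof}
By quantifier elimination in algebraically closed fields
\cite[Sec.~3.2]{marker}, the set of pairs for which the property fails is a
finite union of nonempty sets $\{P_1=\cdots=P_j=0,\ R\ne0\}$, where $P_i$ and
$R$ are polynomials. If all $P_i$ of one such set were identically zero, that
set would be dense and would contain a separated pair. Hence each set has a
nonzero $P_i$. The product $P$ of these polynomials vanishes wherever the
property fails. On real pairs, $|P|^2$ is a nonzero real polynomial.
\end{IEEEproof}

\subsection{Feedback Gain Design}

Fix a block length $N\in\mathbb{N}$. For $1\le k\le N$ and $c\in\cC$, choose
a move $(s_{k,c},f_{k,c})\in\cM(c)$ that maximizes $Q_{W_{k-1}}$. Set
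$V_0(c)\triangleq\mathbb{R}^n$ for $c\in\cC$ and $V_k(n)\triangleq\{0\}$ for
all $k\ge0$. With $(s,f)=(s_{k,c},f_{k,c})$, define the subspaces
\begin{align}
V_k(c)\triangleq\{x:Ax\in V_{k-1}(f)\cap(V_{k-1}(s)+\im B)\}.
\label{eq:subspaces}
\end{align}
By choosing a suitable input for each vector in a basis of $V_k(c)$, we
obtain a gain $K_{k,c}\in\mathbb{R}^{m\times n}$ such that
\begin{align}
\begin{aligned}
AV_k(c)&\subset V_{k-1}(f),\\
(A+BK_{k,c})V_k(c)&\subset V_{k-1}(s).
\end{aligned}\label{eq:invariance}
\end{align}

\begin{lemma}\label{lem:full}
For each $N$, we have $V_N(0)=\mathbb{R}^n$ for all separated real pairs and
for generic $(A,B)$.
\end{lemma}

\begin{IEEEproof}
The recursion (\ref{eq:subspaces}) also makes sense over $\mathbb{C}$, and
for a real pair it then gives the complexifications of the real subspaces.
The property $V_N(0)=\mathbb{C}^n$ is first-order. By
Lemma~\ref{lem:transfer}, it suffices to prove it for a separated complex
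pair.

Define $U_k(c)\subset V_k(c)$ by the same recursion, but starting from
$U_0(c)\triangleq\{x:x_1=\cdots=x_c=0\}$, and with $U_k(n)\triangleq\{0\}$.
We claim that
\begin{align}
\dim U_k(c)\ge n-c,\qquad\nu(x)\ge c\ \text{ for }x\in U_k(c).
\label{eq:claim}
\end{align}
This is clear if $k=0$ or $c=n$. Assume it for $k-1$, and let $c\in\cC$ and
$(s,f)=(s_{k,c},f_{k,c})$.

Since $s\ge m$, part 1) of Lemma~\ref{lem:key} gives
$U_{k-1}(s)\cap\im B=\{0\}$. The sum of these two spaces thus has dimension
at least $n-s+m$. Its intersection with $U_{k-1}(f)$ has dimension at least
$n-s+m-f=n-c$. As $A$ is invertible, the first part of (\ref{eq:claim})
follows.

Next, suppose that $x\in U_k(c)$ has $\nu(x)<c$. By the induction hypothesis,
$\nu(Ax)\ge f$, and $\nu(z)\ge s$ for some $z\in Ax+\im B$. Then
$\nu(z)>\nu(x)$ and $\nu(z)+\nu(Ax)\ge c+m>\nu(x)+m$, contrary to part 2) of
Lemma~\ref{lem:key}. This proves (\ref{eq:claim}), and the case $k=N$, $c=0$
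is the assertion.
\end{IEEEproof}

We now describe the control law. Let $k(t)\triangleq N-(t\bmod N)$ be the
number of steps left in the current block, and apply
\begin{align}
u(t)=K_{k(t),c(t)}\,x(t).\label{eq:law}
\end{align}
With $(s,f)=(s_{k(t),c(t)},f_{k(t),c(t)})$, let
\begin{align}
c^+(t)\triangleq
\begin{cases}s,&\text{if }l(t)=0\text{ and }s<n,\\ f,&\text{otherwise.}
\end{cases}\label{eq:counter}
\end{align}
We set $c(t)=0$ if $N$ divides $t$, and $c(t)=c^+(t-1)$ otherwise. The plant
side learns $l(t)$ from the arrival or absence of the input. It can therefore
keep the counter and send it with the state, and no acknowledgements are
required.

\subsection{Stability Analysis}

The following is the first main result.

\begin{theorem}\label{thm:direct}
Let $\rho<\rho^*(n,m,p)$ and $N>1/(\rho^*-\rho)$. Suppose that
$V_N(0)=\mathbb{R}^n$, which holds for generic and for separated $(A,B)$.
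Then, under Assumptions~\ref{as:random} and~\ref{as:attack}, the control law
(\ref{eq:law}), (\ref{eq:counter}) gives $\Phi(t)=0$ for all large $t$ almost
surely. In particular, the plant is almost surely stabilizable in finite time
at rate $\rho$.
\end{theorem}

\begin{IEEEproof}
Call $t$ a \emph{finishing time} if $l(t)=0$ and $s_{k(t),c(t)}=n$. By
$V_N(0)=\mathbb{R}^n$ and (\ref{eq:invariance}), we have
$x(t)\in V_{k(t)}(c(t))$ for every $t$ and every $x_0$. Hence $\Phi(t+1)=0$
if $t$ is a finishing time. It remains to show that such a time exists almost
surely.

Let $j(t)=1$ if $\lM(t)=1$ or $t$ is a finishing time, and let $j(t)=0$
otherwise. Write $k=k(t)$, $c=c(t)$, $(s,f)=(s_{k,c},f_{k,c})$, and
$W=W_{k-1}$. Define
\begin{align*}
D(t)\triangleq j(t)+W(c^+(t))-W_k(c).
\end{align*}
Put $w=W(s)$ if $s<n$, and $w=1+W(f)$ if $s=n$. Lemma~\ref{lem:value} shows
that $W(f)\le w\le1+W(f)$.

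If $\lR(t)=1$, then $j(t)+W(c^+(t))\ge W(f)$. If $\lR(t)=0$, then this sum
equals $1+W(f)$ when $j(t)=1$ and $W(s)$ when $j(t)=0$, so it is at least
$w$. By Assumption~\ref{as:random}, for $t\in\mathbb{N}$,
\begin{align*}
\mathbb{E}[D(t)\mid\mathcal{F}_t]\ge qw+pW(f)-W_k(c)=0.
\end{align*}
The variables $D(t)$ are uniformly bounded, and their sum over a block
telescopes to $\sum j(t)-W_N(0)$. The strong law for bounded martingale
differences and (\ref{eq:sandwich}) now give
\begin{align}
\liminf_{b\to\infty}\frac1{bN}\sum_{t=0}^{bN-1}j(t)\ge\frac{W_N(0)}N
\ge\rho^*-\frac1N>\rho\label{eq:forced}
\end{align}
almost surely. If there is no finishing time, then $j=\lM$. By
Assumption~\ref{as:attack}, this event has probability zero.
\end{IEEEproof}

With one input, neither genericity nor the counter is needed, and the
attacker may even know the future.

\begin{corollary}\label{cor:single}
Let $m=1$, let $(A,B)$ be controllable, and choose $K$ with $(A+BK)^n=0$.
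Suppose that Assumption~\ref{as:random} holds for the filtration generated by
$\lR$ alone. Let $\lM$ be any process, possibly depending on all of $\lR$,
that satisfies Assumption~\ref{as:attack} with $\rho<\rho^*(n,1,p)$. Then
$u(t)=Kx(t)$ gives $\Phi(t)=0$ for all large $t$ almost surely.
\end{corollary}

\begin{IEEEproof}
Here $\cM(c)=\{(c+1,0)\}$. Take $N>1/(\rho^*-\rho)$ and run the counter
(\ref{eq:counter}) as if there were no attacks. Its finishing times are the
endpoints of disjoint intervals of $n$ steps without random losses. The proof
of (\ref{eq:forced}) does not involve the plant, and it shows that these
intervals occur at a rate greater than $\rho$. Almost surely, one of them
contains no attack. The transition matrix over that interval is $(A+BK)^n=0$.
\end{IEEEproof}

\begin{remark}\label{rem:compare}
The stability theorem of \cite{cih} requires $P>0$ and $0<\beta<1\le\varphi$
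such that $(A+BK)^{\mathrm T}P(A+BK)\le\beta P$,
$A^{\mathrm T}PA\le\varphi P$, and $(1-r)\ln\beta+r\ln\varphi<0$. For
dependent attacks it is applied with $r=p+\rho$. Since $A$ and $A+BK$ agree
on $\ker K$, at least $n-m$ singular values of $P^{1/2}AP^{-1/2}$ are at most
$\sqrt\beta$. Thus $|\det A|^2\le\varphi^m\beta^{n-m}$. If $|\det A|\ge1$,
those conditions therefore force $p+\rho<m/n$, whatever the gain.
Theorem~\ref{thm:direct} tolerates a positive attack rate for every $p<1$.
\end{remark}

\section{Attacker's Perspective}\label{sec:attack}

In this section we show that the rate $\rho^*$ cannot be improved. The attack
is the memoryless rule
\begin{align}
\lM(t)=1\iff
\begin{cases}\lR(t)=0,\ \text{and}\\
\|Ax(t)+Bu(t)\|<\varepsilon\|Ax(t)\|,\end{cases}\label{eq:attack}
\end{align}
with a constant $\varepsilon\in(0,1)$. Like the selective strategy in
\cite[Sec.~V]{cih}, it spends nothing on packets that are already lost. It
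guarantees
\begin{align}
\|x(t+1)\|\ge\varepsilon\|Ax(t)\|\label{eq:step}
\end{align}
on every sample path. The difficulty is to bound how often a controller can
trigger it.

We describe the random losses in a block of length $N$ by binary words $w$,
where $1$ stands for a loss. The length of $w$ is $|w|$, and $\pi(w)$ is its
probability under Bernoulli losses. For a set $S$ of words of length less
than $N$, let
\begin{align*}
E(S)\triangleq q\sum_{w\in S}\pi(w).
\end{align*}
This is the expected number of attacks in the block if the norm inequality in
(\ref{eq:attack}) holds exactly after the histories in $S$.

The following notion is an algebraic version of the limit $\varepsilon\to0$.
We call $S$ \emph{realizable} if there are nonzero vectors
$x_w\in\mathbb{C}^n$, $|w|\le N$, such that for $|w|<N$:
\begin{enumerate}
\item[(a)] $x_{w1}$ is a multiple of $Ax_w$;
\item[(b)] if $w\in S$, then $Ax_w\in\im B$ and $x_{w0}$ is a multiple of
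$Ax_w$;
\item[(c)] if $w\notin S$, then $\alpha x_{w0}-\beta Ax_w\in\im B$ for some
scalars $(\alpha,\beta)\ne(0,0)$.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Fix $N$. For generic $(A,B)$, the matrix $A$ is invertible and every
realizable set satisfies $E(S)\le N\rho^*+1$.
\end{lemma}

\begin{IEEEproof}
There are finitely many sets $S$ with $E(S)>N\rho^*+1$. The statement that
$\det A\ne0$ and none of them is realizable is first-order. By
Lemma~\ref{lem:transfer}, we may assume that $(A,B)$ is separated.

Let the vectors $x_w$ realize $S$, and put $c_w\triangleq\nu(x_w)\in\cC$. By
(a), $c_{w1}=\nu(Ax_w)$. We claim that
\begin{align}
\begin{aligned}
&(n,c_{w1})\in\oM(c_w),\ \ c_{w0}=c_{w1},&&\text{if }w\in S,\\
&(c_{w0},c_{w1})\in\oM(c_w),&&\text{if }w\notin S.
\end{aligned}\label{eq:labels}
\end{align}
The first line follows from (b) and Lemma~\ref{lem:key} with $z=0$. For the
second, we distinguish three cases in (c). If $\alpha\beta\ne0$, we apply
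Lemma~\ref{lem:key} with $z=(\alpha/\beta)x_{w0}$. If $\alpha=0$, we apply it
with $z=0$ and get $c_{w0}+c_{w1}<n+c_{w1}\le c_w+m$. If $\beta=0$, then
$x_{w0}\in\im B$ and so $c_{w0}<m$, while $c_{w1}\le c_w$ by
Lemma~\ref{lem:key} with $s=0$. This proves (\ref{eq:labels}).

Define $E_w\triangleq0$ for $|w|=N$, and
\begin{align*}
E_w\triangleq q\,\mathbf{1}[w\in S]+qE_{w0}+pE_{w1},\quad|w|<N.
\end{align*}
By (\ref{eq:labels}), (\ref{eq:enlarged}), and backward induction on $|w|$,
we have $E_w\le W_{N-|w|}(c_w)$. For the empty word, $E_w=E(S)$. The bound
now follows from (\ref{eq:sandwich}).
\end{IEEEproof}

Next we return to positive $\varepsilon$. Consider a nonzero state at the
start of a block, and an input $u_w$ for each word with $|w|<N$. The dynamics
(\ref{eq:plant}), (\ref{eq:attack}) then determine a state $x_w$ after each
history $w$. We call
\begin{align*}
\{w:|w|<N,\ \|Ax_w+Bu_w\|<\varepsilon\|Ax_w\|\}
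\end{align*}
an \emph{$\varepsilon$-attack set}.

\begin{lemma}\label{lem:compact}
Fix $N$ and a real pair $(A,B)$ with $A$ invertible. There is
$\varepsilon\in(0,1)$ such that every $\varepsilon$-attack set is realizable.
\end{lemma}

\begin{IEEEproof}
Suppose not. As there are finitely many sets of words, one nonrealizable set
$S$ is an $\varepsilon_i$-attack set for a sequence $\varepsilon_i\to0$. Let
$x^i_w$ be the corresponding states. They are nonzero by (\ref{eq:step}).
Along a subsequence, each $\hat x^i_w\triangleq x^i_w/\|x^i_w\|$ converges to
a unit vector $\hat x_w$.

We have $\hat x^i_{w1}=A\hat x^i_w/\|A\hat x^i_w\|$, and this identity passes
to the limit because $A$ is invertible. For $w\in S$, we have
$\hat x^i_{w0}=\hat x^i_{w1}$, and the distance from $A\hat x^i_w$ to $\im B$
is at most $\varepsilon_i\|A\|$. Hence the limits satisfy (a) and (b). For
$w\notin S$,
\begin{align*}
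\|x^i_{w0}\|\,\hat x^i_{w0}-\|x^i_w\|\,A\hat x^i_w\in\im B.
\end{align*}
Divide by $\|x^i_{w0}\|+\|x^i_w\|$ and pass to a subsequence along which the
coefficients converge. This gives (c) with $\alpha+\beta=1$. Thus $S$ is
realizable, a contradiction.
\end{IEEEproof}

We can now prove the second main result.

\begin{theorem}\label{thm:converse}
Let $\rho>\rho^*(n,m,p)$ and let the random losses be Bernoulli. For generic
$(A,B)$, there is $\varepsilon\in(0,1)$ with the following property. For
every controller and every $x_0\ne0$, the attack (\ref{eq:attack}) satisfies
(\ref{eq:tail}), and on every sample path
\begin{align}
\|x(t)\|\ge\eta^t\|x_0\|,\quad t\in\mathbb{N}_0,\label{eq:lower}
\end{align}
where $\eta\triangleq\varepsilon/\|A^{-1}\|$. For every $\gamma>0$, the same
holds for the plant $(\gamma A,B)$, with the same $\varepsilon$ and with
$\gamma\eta$ in place of $\eta$.
\end{theorem}

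\begin{IEEEproof}
Choose $N$ such that $a\triangleq N\rho^*+1<N\rho$. Let $(A,B)$ satisfy the
conclusion of Lemma~\ref{lem:tree}, and take $\varepsilon$ from
Lemma~\ref{lem:compact}. The bound (\ref{eq:lower}) follows from
(\ref{eq:step}).

Condition on the seed of the controller and on the random losses before a
given block. Each input in the block is then a function of the word of random
losses that have occurred in the block so far. The conditional expectation of
the number of attacks in the block is therefore $E(S)$ for some
$\varepsilon$-attack set $S$. By the two lemmas, it is at most $a$.

The first $k$ steps lie in $b=\lceil k/N\rceil$ blocks, and each block
contains at most $N$ attacks. For all large $k$ we have $\rho k>ab$, and the
Azuma--Hoeffding inequality gives
\begin{align}
\mathbb{P}\Big[\sum_{t=0}^{k-1}\lM(t)>\rho k\Big]
\le\exp\Big(-\frac{(\rho k-ab)^2}{2bN^2}\Big).\label{eq:azuma}
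\end{align}
The right-hand side decays exponentially in $k$, which proves
(\ref{eq:tail}).

For the plant $(\gamma A,B)$, the signals $\gamma^{-t}x(t)$ and
$\gamma^{-t-1}u(t)$ obey the dynamics of $(A,B)$ and lead to the same
attacks. This proves the last assertion.
\end{IEEEproof}

\begin{corollary}\label{cor:ae}
Fix $n$, $m$, and $p$. For Lebesgue-almost every $(A,B)$, the number $\rho^*$
is the supremum of the rates at which the plant is almost surely stabilizable
in finite time. It is also the supremum of the rates at which $(\gamma A,B)$
is almost surely stabilizable for every $\gamma>0$.
\end{corollary}

\begin{IEEEproof}
Remove the exceptional sets of Lemmas~\ref{lem:full} and~\ref{lem:tree} for
all $N$. Their union has measure zero. The subspaces (\ref{eq:subspaces}) do
not change when $A$ is replaced by $\gamma A$. Both assertions now follow
from Theorems~\ref{thm:direct} and~\ref{thm:converse}, where we take
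$\gamma>1/\eta$ for the second.
\end{IEEEproof}

The constant $\eta$ in Theorem~\ref{thm:converse} is not explicit and may be
less than $1$. For separated plants we can avoid the compactness argument.
This gives a necessary and sufficient condition for asymptotic stabilization,
which also settles the case $\rho=\rho^*$.

\begin{theorem}\label{thm:iff}
Suppose that, in real coordinates,
\begin{align*}
A=\begin{bmatrix}A_{\mathrm u}&0\\0&A_{\mathrm s}\end{bmatrix},\qquad
B=\begin{bmatrix}B_{\mathrm u}\\B_{\mathrm s}\end{bmatrix},
\end{align*}
where the block $A_{\mathrm s}$ is Schur stable or absent. Let $n>m$ now
denote the size of $A_{\mathrm u}$. Suppose that
$A_{\mathrm u}=\operatorname{diag}(\lambda_1,\ldots,\lambda_n)$ and
$B_{\mathrm u}$ satisfy the conditions of Definition~\ref{def:separated}, and
that $|\lambda_n|>5\mu$. Then the plant is almost surely stabilizable at rate
$\rho$ if and only if
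\begin{align*}
\rho<\rho^*(n,m,p).
\end{align*}
If $\rho\ge\rho^*$ and the random losses are Bernoulli, then one attack
satisfying Assumption~\ref{as:attack} makes the state diverge exponentially,
for every controller and every $x_0$ with a nonzero unstable part.
\end{theorem}

\begin{IEEEproof}
If $\rho<\rho^*$, apply Theorem~\ref{thm:direct} to
$(A_{\mathrm u},B_{\mathrm u})$. Almost surely, the unstable part
$x_{\mathrm u}$ and the input vanish after a finite time. The stable part
then decays.

For the converse, apply (\ref{eq:attack}) to the unstable part with
$\varepsilon=\delta$. By (\ref{eq:step}),
\begin{align*}
\|x_{\mathrm u}(t)\|\ge(\delta|\lambda_n|)^t\|x_{\mathrm u}(0)\|,
\end{align*}
and $\delta|\lambda_n|>1$. Let $N$ be arbitrary, and let $S$ be a
$\delta$-attack set. The levels of the corresponding states satisfy
(\ref{eq:labels}). Indeed, Lemma~\ref{lem:key} applies with $s=n$ when
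$w\in S$, and with $s=\nu(z)$ otherwise. The last paragraph of the proof of
Lemma~\ref{lem:tree} gives $E(S)\le N\rho^*+1$. As in the proof of
Theorem~\ref{thm:converse}, the attack then satisfies (\ref{eq:tail}) for
every rate greater than $\rho^*+1/N$. The attack does not depend on $N$, so
it satisfies Assumption~\ref{as:attack} with $\rho=\rho^*$.
\end{IEEEproof}

\begin{remark}
Theorem~\ref{thm:iff} covers slowly sampled systems. Consider
$\dot x=\operatorname{diag}(a_1,\ldots,a_n)x+Gu$, where $a_1>\cdots>a_n>0$
and all $m\times m$ minors of $G$ are nonzero. Sampling with a zero-order
hold of period $h$ gives $\lambda_i=e^{a_ih}$, and after a diagonal scaling
the input matrix is again $G$. Thus $\mu$ does not depend on $h$, and the
hypotheses hold for all large $h$.
\end{remark}

\begin{remark}
The model of \cite{cih} also includes the hard budget
$\sum_{t<k}\lM(t)\le\kappa+\rho k$ for all $k$. Let $\rho>\rho^*$, and let
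the attacker follow (\ref{eq:attack}) as long as this budget permits. The
budget can be exceeded only for $k>\kappa$. By (\ref{eq:azuma}), the
probability that this ever happens is exponentially small in $\kappa$,
uniformly in the controller. Outside this event, the lower bounds on the
state in Theorems~\ref{thm:converse} and~\ref{thm:iff} remain valid.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

In this section we evaluate the critical rate and examine the role of
genericity.

\subsubsection*{A) Example 1}

Let $A=\operatorname{diag}(160,6)$ and $B=[1,1]^{\mathrm T}$. Here $\mu=1$
and Theorem~\ref{thm:iff} applies. By Proposition~\ref{prop:formula}, the
plant is almost surely stabilizable if and only if $\rho<q^2/(1+q)$. By
Corollary~\ref{cor:single}, the same inequality is sufficient for every
controllable plant with two states and one input. For $p=0.5$ it allows any
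attack rate below $1/6$, whereas the bound $p+\rho<1/2$ in
Remark~\ref{rem:compare} allows none. Table~\ref{tab:rates} lists further
values.

\begin{table}[t]
\caption{Critical attack rate $\rho^*(n,m,p)$}\label{tab:rates}
\centering
\begin{tabular}{c|ccccc}
$(n,m)$&$p=0$&$0.1$&$0.3$&$0.5$&$0.7$\\\hline
$(2,1)$&0.5000&0.4263&0.2882&0.1667&0.0692\\
$(4,1)$&0.2500&0.1908&0.0948&0.0333&0.0057\\
$(3,2)$&0.6667&0.5786&0.4083&0.2500&0.1125\\
$(5,2)$&0.4000&0.3260&0.1929&0.0882&0.0276
\end{tabular}
\end{table}

\subsubsection*{B) Example 2}

The bold move is not always optimal. Let $n=5$, $m=2$, and
$a\triangleq1+\max\{p,q\}$. We claim that $\rho^*$ equals
\begin{align}
g\triangleq\frac{q^3a}{1+q(1+q)a}.\label{eq:five}
\end{align}
Put $h\triangleq g/(qa)=q^2-(1+q)g$, and let
\begin{align*}
(H(0),\ldots,H(4))\triangleq(0,\ h,\ ah,\ q-g,\ q-g+h).
\end{align*}
The moves and their values $Q_H$ are as follows.
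\begin{center}
\begin{tabular}{c|ll}
$c$&bold move&other move\\\hline
0&$(2,0)$: $g$&\\
1&$(3,0)$: $g+h$&$(2,1)$: $g+ph$\\
2&$(4,0)$: $g+(1+q)h$&$(3,1)$: $g+(1+p)h$\\
3&$(5,0)$: $q$&$(4,1)$: $g+2h$\\
4&$(5,1)$: $q+h$&
\end{tabular}
\end{center}
The inequality $g+2h\le q$ is equivalent to $2q\le1+qa$, which holds. Hence
$TH=H+g$, and the claim follows from Lemma~\ref{lem:value}.

For $p>1/2$, the optimal move at $c=2$ is $(3,1)$. The controller gives up
one condition after a success in order to keep one after a failure. The lower
bound (\ref{eq:bold}) is (\ref{eq:five}) with $a=1+q$, so this choice
improves on bold play by a factor that tends to $2$ as $p\to1$.

\subsubsection*{C) Example 3}

Exceptional plants exist on both sides. First, let $0<p<1$ and
\begin{align*}
A=\begin{bmatrix}0&2\\2&0\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\end{bmatrix},\quad
K=\begin{bmatrix}-2&0\end{bmatrix}.
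\end{align*}
Under $u=Kx$, the state vanishes once there has been a success at an even
time and a success at an odd time. The attacker must therefore block all
surviving packets of one parity. Finite-time stabilization is possible for
every $\rho<q/2$, although $q/2>\rho^*(2,1,p)$.

Second, take a plant as in Theorem~\ref{thm:iff} with three states, all
unstable, and one input. Form its direct sum with a controllable scalar
plant. The result is controllable and has four states and two inputs. It is
not almost surely stabilizable at the rate $\rho^*(3,1,p)$, which is less
than $\rho^*(4,2,p)$.

\section{Conclusion}\label{sec:conclusion}

We determined the critical attack rate for almost sure finite-time
stabilization of almost every linear plant with fewer inputs than states,
when a selective attacker acts on a channel with random losses. The rate
depends only on the numbers of states and inputs and on the loss probability.
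For an open set of strongly unstable plants, it is also the exact limit for
almost sure asymptotic stabilization.

The asymptotic stabilization threshold of mildly unstable plants is not
determined by these results. Other questions for future work are the effect
of event-triggered transmissions and, for plants with several inputs, the
power of an attacker who foresees the random losses.

\appendix

Here we derive the closed-form expressions for the critical rate by
exhibiting functions $H$ to which Lemma~\ref{lem:value} applies.

\begin{IEEEproof}[Proof of Proposition~\ref{prop:formula}]
If $p=0$, take $H(c)=c/n$. Every move in $\cM(c)$ has
$Q_H(s,f)\le(c+m)/n$, with equality for the bold move. Thus $TH=H+m/n$, and
$\rho^*=m/n$.

Now let $p>0$ and $d\triangleq n-m$. Let $J$ be a random variable with
$\mathbb{P}[J=j]=pq^j$ for $j\in\mathbb{N}_0$, and define
\begin{align*}
R(i)\triangleq\mathbb{E}\Big\lfloor\frac{i+Jm}d\Big\rfloor,
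\quad i\in\mathbb{N}_0.
\end{align*}
This function is nondecreasing, and
$R(0)=\sum_{k\ge1}\mathbb{P}[Jm\ge kd]=\Theta$. It also satisfies
\begin{align}
R(i+d)&=R(i)+1,\label{eq:shift}\\
R(i)&=p\lfloor i/d\rfloor+qR(i+m),\label{eq:renewal}
\end{align}
where (\ref{eq:renewal}) is obtained by conditioning on whether $J=0$. Set
$g\triangleq pq\Theta/(1+p\Theta)$ and $H\triangleq(q-g)R$. Then $q-g>0$ and
$g=pH(0)$.

If $c\ge d$, the bold move is $(n,c-d)$, and its value is $H(c)+g$ by
(\ref{eq:shift}). If $c<d$, the bold move is $(c+m,0)$, and its value is
$H(c)+g$ by (\ref{eq:renewal}). Hence $TH\ge H+g$, which proves
(\ref{eq:bold}).

For equality, it suffices to show that no move has a larger value. A move
with $s=n$ is bold, so let $(s,f)\in\cM(c)$ with $s<n$. Put
$b\triangleq f\bmod d$. By (\ref{eq:renewal}), (\ref{eq:shift}), and
$b\le f\le c$,
\begin{align}
&\frac{H(c)+g-Q_H(s,f)}{q-g}\nonumber\\
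&\ =q[R(s+f)-R(s)]-p\big[R(f)-R(0)-\lfloor c/d\rfloor\big]\nonumber\\
&\ \ge q[R(s+b)-R(s)]-p[R(b)-R(0)].\label{eq:difference}
\end{align}
For every $i\in\mathbb{N}_0$,
\begin{align}
R(i+b)-R(i)=\mathbb{P}[(i+Jm)\bmod d\ge d-b].\label{eq:arc}
\end{align}

Let $e\triangleq\gcd(n,m)=\gcd(d,m)$. The residue $Jm\bmod d$ ranges over the
$d'=d/e$ multiples of $e$, and these correspond bijectively to the values of
$J\bmod d'$. Their probabilities are $\pi_0q^j$, $0\le j<d'$, where
$\pi_0\triangleq p/(1-q^{d'})$ is the probability of the residue $0$.

For $i=0$, the event in (\ref{eq:arc}) comprises exactly $\lfloor b/e\rfloor$
of these residues, none of them $0$. Its probability is at most
$\lfloor b/e\rfloor\pi_0q$. For $i=s$, it comprises at least
$\lfloor b/e\rfloor$ of them, and its probability is at least
$\lfloor b/e\rfloor\pi_0q^{d'-1}$. The last line of (\ref{eq:difference}) is
therefore at least
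\begin{align*}
\lfloor b/e\rfloor\,\pi_0\,q\,(q^{d'-1}-p).
\end{align*}
This is nonnegative if $p\le q^{d'-1}$. It is zero if $m$ divides $n$,
because then $b\le f<m=e$. In both cases $TH=H+g$, and so $\rho^*=g$.

Finally, if $m$ divides $n$, then $\Theta=q^{n/m-1}/(1-q^{n/m-1})$.
Substituting this in $g$ gives (\ref{eq:divides}).
\end{IEEEproof}

\end{document}
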